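# Joint Denoising of Graphs and Features at Extensive Rank via Resonance Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph and its node features are in *resonance* when they share eigenspaces. We study how to denoise such a pair when the shared eigenspaces have dimensions proportional to the number of nodes. Our model has Gaussian noise, finitely many known spectral levels and a uniformly random eigenbasis. For one noisy matrix, eigenvalue shrinkage is optimal. For two, the eigenvectors must move as well. We prove that, for all parameters, the posterior mean approximately solves an explicit algebraic system of matrix equations, once a side observation of vanishing strength is added. A JDR-like iteration solves this system. It is asymptotically Bayes-optimal and minimax in three regimes: weak signals with arbitrary spectra, strong graph signals with distinct levels, and signals of any strength when the feature precision is affine in the clean graph. In the first and last regimes we also obtain a variational formula for the mutual information. For the remaining parameters we give a checkable sufficient condition for optimality.

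## 1 Introduction

A graph dataset offers two noisy views of the same latent structure. Linkerhägner, Shi and Dokmanić (2025) exploit this in their algorithm for joint denoising and rewiring (JDR). It moves the leading eigenvectors of the adjacency matrix and the leading singular vectors of the feature matrix toward each other. They prove that one small step helps in a rank-one Gaussian model.

Their experiments often run far from rank one. On Cora, which has 2708 nodes and seven classes, the algorithm tuned for a GCN moves 1853 eigenvectors. This suggests a model in which the graph and the features share a positive fraction of their eigenvectors, or all of them. Finite-rank theory does not cover such a model. The classical theory of extensive-rank denoising treats one matrix and leaves its eigenvectors fixed. We therefore ask: *if the clean graph and features are in resonance across the whole spectrum, what is the best way to denoise them jointly?*

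The difficulty is that the posterior is an integral over the orthogonal group against two non-commuting data matrices. With one data matrix this is the Harish-Chandra–Itzykson–Zuber (HCIZ) integral. We know of no comparable solution with two. We show that the equations for the posterior mean nevertheless close.

We make three contributions.

1. We derive the **resonance equations**, a finite algebraic system for the posterior means of the shared spectral projectors. With a side observation of vanishing strength, they hold up to mean squared error $O(N^{-2/7})$ for all spectra and signal strengths (Theorem 1).
2. We give a **certificate**, checkable by semidefinite programming, under which a solution is unique and close to the Bayes estimator (Theorem 2).
3. We give an **algorithm** and prove that it is asymptotically Bayes-optimal and minimax in the weak, strong and affine regimes (Theorem 3 and Corollary 1). In the weak and affine regimes, the maximum of its objective gives the mutual information (Corollary 2).

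All results concern the Gaussian model of Section 2.2 with known parameters. We do not prove that the algorithm is optimal for non-affine spectra at intermediate signal strength.

## 2 Joint Denoising in Resonance

### 2.1 Preliminaries

For an $N\times N$ matrix $M$ we write $\tau(M)=\operatorname{tr}(M)/N$ and $|M|=\tau(M^TM)^{1/2}$. The operator norm is $\|M\|$ and the unnormalized Frobenius norm is $\|M\|_F$. For tuples, $|E|^2=\sum_j|E_j|^2$. Scalars stand for multiples of the identity. A symmetric matrix splits into its positive and negative parts as $V=V_+-V_-$. A GOE matrix has density proportional to $\exp(-N\operatorname{tr}Z^2/4)$.

A **soft partition** is a tuple $E=(E_1,\dots,E_k)$ of positive semidefinite matrices with $\sum_jE_j=I$.

### 2.2 From the contextual block model to extensive rank

**The rank-one case.** Consider the Gaussian contextual stochastic block model (Deshpande et al., 2018), and let $P_1$ project onto the label vector. The graph is $\lambda P_1$ plus GOE noise. After rescaling, the feature columns are independent with covariance $I+\mu P_1$. Both views are thus built on the same projector. We keep this structure and allow several projectors of large rank.

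**The model.** Fix $k$ bands, with proportions $\rho_j>0$ summing to one, graph levels $\lambda_j\in\mathbb R$ and feature variances $c_j>0$. Fix $\kappa>0$ and put $\theta_j=1/c_j$. We let $N\to\infty$ along values for which $\rho_jN$ and $F=\kappa N$ are integers.

Let $P=(P_1,\dots,P_k)$ be orthogonal projectors of ranks $\rho_jN$ that sum to $I$. The clean graph, feature covariance and feature precision are
$$S=\sum_j\lambda_jP_j,\qquad \Sigma=\sum_jc_jP_j,\qquad \Theta=\Sigma^{-1}.$$
We observe
$$A=S+Z,\qquad X=\Sigma^{1/2}Z',\tag{1}$$
where $Z$ is GOE and $Z'$ is an independent $N\times F$ standard Gaussian matrix. We write $B=XX^T/N$.

Unless stated otherwise, $P$ has a Haar-distributed eigenbasis. The Bayes estimator is $E^{\rm B}=\mathbb E[P\mid A,X]$, which is a soft partition. Every soft partition gives estimates
$$S_E=\sum_j\lambda_jE_j,\qquad \Sigma_E=\sum_jc_jE_j,\qquad \Theta_E=\sum_j\theta_jE_j .$$
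The rewired graph is $S_E$. If all $c_j\ge1$, then $X$ is the sum of white noise and clean features $X_0$ with column covariance $\Sigma-I$. The denoised features are then $(I-\Theta_E)X$.

**Definition 1.** The *fields* of a soft partition $E$ are
$$H_j(E)=\lambda_j(A+S_E)-\lambda_j^2-\theta_jB-\kappa c_j\Sigma_E^{-1}.$$
We say that $E$ solves the *resonance equations* if, for some symmetric $Q$,
$$E_j=\rho_j\,\bigl(Q-H_j(E)\bigr)^{-1}\qquad\text{for all }j.\tag{2}$$
With $Q_E=I+\sum_iE_iH_i(E)$, the *residual* of $E$ is $\operatorname{Res}(E)=|r(E)|$, where
$$r_j(E)=(Q_E-H_j(E))E_j-\rho_j .$$

Summing $E_j(Q-H_j)=\rho_j$ over $j$ shows that a solution has $Q=Q_E$. Solutions are exactly the soft partitions with zero residual. They are also the critical points, among positive definite soft partitions, of
$$\Phi(E)=\sum_j\rho_j\,\tau\log\frac{E_j}{\rho_j}+\tau\Bigl(S_EA+\tfrac12S_E^2-\sum_j\lambda_j^2E_j-\Theta_EB\Bigr)-\kappa\,\tau\log\Sigma_E .\tag{3}$$
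Since $\Phi\to-\infty$ when some $E_j$ becomes singular, a maximizer exists and solves (2).

*Remark.* Suppose the points $(\lambda_j,\theta_j)$ are not collinear. By (2), the algebra generated by a solution contains every $(\lambda_i-\lambda_j)A-(\theta_i-\theta_j)B$, so it contains $A$ and $B$. If $AB\ne BA$, no single basis diagonalizes the solution. In that case (2) is not eigenvalue shrinkage in any basis.

**The posterior mean solves the equations.** Let $W_j=\sqrt\varepsilon P_j+Z_j$, where the $Z_j$ are fresh independent GOE matrices, and set $E^\sharp=\mathbb E[P\mid A,X,W]$. The matrices $W_j$ appear neither in (2) nor in the algorithm.

**Theorem 1.** *For every choice of $(\rho,\lambda,c,\kappa)$ there are a constant $C$ and strengths $\varepsilon=\varepsilon_N\in(0,N^{-2/7}]$ such that*
$$\mathbb E\operatorname{Res}(E^\sharp)^2\le CN^{-2/7}.$$

Since $E^{\rm B}=\mathbb E[E^\sharp\mid A,X]$, the Bayes estimator is always an average of approximate solutions. The proof, in Appendix A.1, combines an exact identity on the orthogonal group with a proof that two third-order posterior correlations vanish asymptotically. From now on $E^\sharp$ uses these $\varepsilon_N$.

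### 2.3 Algorithm

Assign each eigenvalue of $A$ to the nearest $\lambda_j$, breaking ties by index. Initialize $E$ with the resulting spectral projectors.

**Step 1: Fields.** Compute $H_j=H_j(E)$.

**Step 2: Normalization.** Minimize $\operatorname{tr}Q-\sum_j\rho_j\log\det(Q-H_j)$ over symmetric $Q$ with $Q\succ H_j$ for all $j$.

**Step 3: Synthesis.** Replace $E$ by $\mathcal T(E)$, where $\mathcal T(E)_j=\rho_j(Q-H_j)^{-1}$.

**Step 4: Iteration.** Repeat $K\ge2$ times. Return as $E^{\rm out}$ the first of the $K$ iterates with the smallest residual.

The objective in Step 2 is strictly convex, and it diverges at the boundary and at infinity. Its first-order condition says that $\mathcal T(E)$ is a soft partition. This step is a determinant maximization problem, which interior-point methods handle (Vandenberghe et al., 1998). Our analysis takes it to be solved exactly.

**Proposition 1.** *If $\|A\|,\|B\|\le L$, then $|\mathcal T(E)-E|\le C_L\operatorname{Res}(E)$ for every soft partition $E$, and $\operatorname{Res}(E^{\rm out})^2\le C_L/K$.*

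Here and below, $C_L$ depends only on $L$ and the model parameters. The proof is in Appendix A.2.

## 3 Optimality

### 3.1 A certificate

The function $\Phi$ need not be concave, so the algorithm and the posterior could select different solutions. The following condition excludes this.

**Definition 2.** A *certificate* for a solution $\hat E$ of (2) consists of matrices $\Omega,\Omega'$ and a symmetric *margin* $V$ such that, for all $j$,
$$\rho_j\hat E_j^{-1}\succeq(\lambda_j-\Omega)^T(\lambda_j-\Omega)+\frac{\kappa}{c_j}(c_j-\Omega')^T\Sigma_{\hat E}^{-1}(c_j-\Omega')+V.\tag{4}$$

Given $\hat E$, a Schur complement turns (4) into a linear matrix inequality.

**Theorem 2.** *Let $\hat E$ solve (2) and have a certificate. Suppose that $A,B,\Omega,\Omega',V$ have norm at most $L$. Then, for every soft partition $E$ and every $v>0$,*
$$|E-\hat E|^2\le k\,\tau(\mathbf 1\{V<v\})+\frac{C_L}{v}\bigl(\operatorname{Res}(E)+\tau(V_-)\bigr).$$
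*In particular, if $V\succeq v$, then $\hat E$ is the only solution and $|\hat E-E^{\rm B}|^2\le C_L\eta_N/v$. Here $\eta_N=\mathbb E[\operatorname{Res}(E^\sharp)\mid A,X]$ has mean $O(N^{-1/7})$.*

The proof is in Appendix A.3.

### 3.2 Three regimes

**(W) Weak signals, arbitrary spectra.** Put $\ell=\lambda_{\max}-\lambda_{\min}$ and
$$\Lambda=2\ell(1+\ell)+\Bigl(\frac{c_{\max}}{c_{\min}}-1\Bigr)(1+\sqrt\kappa)^2.$$
We require $\lambda_0\in\mathbb R$ and $c_0>0$ such that
$$(\lambda_j-\lambda_0)^2+\frac{\kappa(c_j-c_0)^2}{c_jc_{\min}}<\max\{\rho_j,\,1-\Lambda\}\qquad\text{for all }j.\tag{5}$$
One example has three equal bands, $\lambda=(-0.4,0,0.4)$, $c=(1.5,1,1.5)$ and $\kappa=1$, with $\lambda_0=0$ and $c_0=1.2$. Its features are strong at both ends of the graph spectrum, and the remark after (3) applies.

**(S) Strong graph signal, arbitrary features.** We require $\lambda_j=t\lambda_j^0$, where the $\lambda_j^0$ are distinct and $t\ge t_0(\rho,\lambda^0,c,\kappa)$. The threshold $t_0$ does not depend on $N$.

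**(A) Affine precision, any strength.** We require distinct $\lambda_j$ and $\Theta=a-bS$ with $b\ne0$. The features are then a Gaussian Markov field on the clean graph, homophilic for $b>0$ and heterophilic for $b<0$. Every two-band model with $\lambda_1\neq\lambda_2$ and $c_1\ne c_2$ has this form.

**Theorem 3.** *Assume (W), (S) or (A), and let $K\to\infty$ with $N$, arbitrarily slowly. Then*
$$\mathbb E\,|E^{\rm out}-E^{\rm B}|^2\to0 .$$

This statement involves no side observation. The proof is in Appendices A.4–A.6. Under (A), it expresses the optimal estimator as an explicit function of $A+bXX^T/N$. Linkerhägner et al. study updates $A+\eta XX^T$ numerically in their appendix. In regime (A) such an update supplies the optimal eigenvectors, and (2) supplies the eigenvalues.

### 3.3 Fixed graphs and mutual information

Call an estimator *equivariant* if it commutes with $(A,X)\mapsto(OAO^T,OX)$ for every orthogonal $O$. Examples are eigenvalue shrinkage and the spectral steps of JDR before sparsification.

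**Corollary 1.** *Under the assumptions of Theorem 3, the risk $\mathbb E[|S_{E^{\rm out}}-S|^2\mid P]$ does not depend on $P$ and is within $o(1)$ of the minimax risk over $P$. No equivariant estimator improves on it by more than $o(1)$ at any fixed $P$. The same holds for estimating $\Sigma$ and, when all $c_j\ge1$, for estimating $X_0$ with loss $N^{-2}\|\cdot\|_F^2$.*

**Corollary 2.** *Under (W) or (A),*
$$\frac{I(P;A,X)}{N^2}=\frac18\sum_j\rho_j\lambda_j^2-\frac\kappa4\Bigl(1+\sum_j\rho_j\log c_j\Bigr)-\frac14\,\mathbb E\max_E\Phi(E)+o(1).$$

In these two regimes, the value of (3) therefore measures how much the graph and the features reveal about their shared eigenspaces. Both corollaries are proved in Appendix A.7.

## 4 Relation to Prior Work

**Graphs with features.** Our starting point is the resonance principle of Linkerhägner et al. (2025). Deshpande et al. (2018) and Duranthon and Zdeborová (2023) study inference in the contextual block model. Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026) obtain sharp spectral methods for several spiked views. All of this theory concerns finite rank. Approximate joint diagonalization (Cardoso and Souloumiac, 1996; Bronstein et al., 2013) seeks a single common basis, which solutions of (2) do not have in general.

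**Extensive-rank denoising.** The closest results treat one observed matrix. Ledoit and Péché (2011) and Bun et al. (2016) find the optimal eigenvalue shrinkage. Maillard et al. (2022), Pourkamali et al. (2023) and Semerjian (2024) develop its Bayesian interpretation. Maillard et al. also construct mean-field equations perturbatively. Fevrier et al. (2025) formulate one-matrix denoising in free probability. In regime (A) our problem has a single sufficient matrix and is close to this literature. Theorem 1 and regimes (W) and (S) need no such reduction.

**Multi-matrix integrals.** Guionnet and Zeitouni (2002) determine the large-$N$ limit of the HCIZ integral. Collins, Guionnet and Maurel-Segala (2009) treat several matrices at small coupling through convergent series. Jekel (2019) identifies limits of conditional expectations for uniformly convex, semi-concave potentials. Theorem 1 assumes neither small coupling nor convexity, and its equations are finite and explicit. It does use that the data come from the model.

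**Techniques.** The equations are in the spirit of Thouless, Anderson and Palmer (1977). The factorization in Appendix A.1 was suggested by Voiculescu's (1998) formula for the adjoint of the free difference quotient. Using a weak side observation to control posterior covariances is standard (Montanari, 2008; Eldan, 2020). The iteration is an instance of the concave–convex procedure (Yuille and Rangarajan, 2003).

## 5 Conclusion and Limitations

In the Gaussian model, resonance determines equations for the optimal joint denoiser. They couple the two views through $S_E$, $\Sigma_E^{-1}$ and one normalization matrix $Q$.

The main open point is which solution the posterior selects for non-affine spectra at intermediate strength. Theorem 1 holds there, but we have not excluded competing solutions, and a certificate need not exist.

We also assume finitely many known spectral levels and Gaussian noise. Optimality is meant for the Haar prior, in the minimax sense, or among equivariant methods. An estimator that uses entrywise structure, such as sparsity, can do better on particular graphs. We measure denoising error and make no claim about downstream classification.

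## References

- M. Bronstein, K. Glashoff, T. Loring. Making Laplacians commute. arXiv:1307.6549, 2013.
- J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 2016.
- J.-F. Cardoso, A. Souloumiac. Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.*, 1996.
- B. Collins, A. Guionnet, E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.*, 2009.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.
- H. Du, H. Hu, S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.
- O. Duranthon, L. Zdeborová. Optimal inference in contextual stochastic block models. arXiv:2306.07948, 2023.
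- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- M. Fevrier, A. Nica, K. Szpojankowski. Free denoising via overlap measures and c-freeness techniques. arXiv:2412.20792, 2025.
- A. Guionnet, O. Zeitouni. Large deviations asymptotics for spherical integrals. *J. Funct. Anal.*, 2002.
- D. Jekel. Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. arXiv:1906.10051, 2019.
- O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields*, 2011.
- J. Linkerhägner, C. Shi, I. Dokmanić. Joint graph rewiring and feature denoising via spectral resonance. *ICLR*, 2025. arXiv:2408.07191.
- A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.*, 2022.
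- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.
- F. Pourkamali, J. Barbier, N. Macris. Matrix inference in growing rank regimes. arXiv:2306.01412, 2023.
- G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719, 2024.
- D. Thouless, P. Anderson, R. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.*, 1977.
- L. Vandenberghe, S. Boyd, S.-P. Wu. Determinant maximization with linear matrix inequality constraints. *SIAM J. Matrix Anal. Appl.*, 1998.
- D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory V. *Invent. Math.*, 1998.
- X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.
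- A. Yuille, A. Rangarajan. The concave-convex procedure. *Neural Comput.*, 2003.

## A Appendix

**Notation.** Constants may depend on the model parameters but not on $N$. We use that $\|Z\|\to2$ and $\|Z'\|/\sqrt N\to1+\sqrt\kappa$, with Gaussian upper tails (Davidson and Szarek, 2001). In particular, each moment of $\xi=1+\|A\|+\|B\|$ is bounded uniformly in $N$.

### A.1 Proof of Theorem 1

Let $\langle\cdot\rangle$ denote the posterior average given $(A,X,W)$, and write $E=E^\sharp=\langle P\rangle$. A bar denotes posterior centering, so $\bar P_j=P_j-E_j$. Because $\operatorname{tr}S^2$, $\operatorname{tr}P_i^2$ and $\det\Sigma$ do not depend on $P$, the posterior density with respect to the Haar prior is proportional to
$$\exp\Bigl(\frac N2\sum_i\operatorname{tr}(P_iG_i)\Bigr),\qquad G_i=\lambda_iA-\theta_iB+\sqrt\varepsilon\,W_i .$$
Given the data, the true $P$ is a sample from this posterior.

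**Step 1: an identity on the group.** Put $D=\sum_i[P_i,G_i]$, which is antisymmetric. For antisymmetric $\Omega$, let $\partial_\Omega$ differentiate along $P_i\mapsto e^{s\Omega}P_ie^{-s\Omega}$. Invariance of Haar measure gives, for smooth $f$,
$$\bigl\langle\partial_\Omega f+\tfrac N2\operatorname{tr}(\Omega D)f\bigr\rangle=0 .$$
Take $\Omega=e_ae_b^T-e_be_a^T$, so that $\operatorname{tr}(\Omega D)=-2D_{ab}$. First use $f=1$. Then use $f=(P_j)_{bc}$ and sum over $b$, noting that
$$\sum_b[\Omega,P_j]_{bc}=N\rho_j\delta_{ac}-N(P_j)_{ac}.$$
The two choices give
$$\langle D\rangle=0,\qquad\langle DP_j\rangle=\rho_j-E_j.\tag{6}$$

**Step 2: the residual as a correlation.** Define
$$R_j=\langle\bar S(A-S)\bar P_j\rangle,\qquad R_j'=\langle\bar\Sigma(\Theta B-\kappa)\bar P_j\rangle .$$
Expanding with $SP_j=\lambda_jP_j$, $\Sigma P_j=c_jP_j$ and $\Sigma\Theta=I$ yields
$$\langle SAP_j\rangle=\Bigl(S_EA+S_E^2-\sum_i\lambda_i^2E_i+\lambda_j^2-\lambda_jS_E\Bigr)E_j+R_j,\tag{7}$$
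$$\langle\Theta BP_j\rangle=\bigl(\Theta_EB+\kappa-\kappa c_j\Sigma_E^{-1}\bigr)E_j-\Sigma_E^{-1}R_j'.\tag{8}$$
We also have
$$DP_j=(SA-\Theta B-\lambda_jA+\theta_jB)P_j+\sqrt\varepsilon\sum_i[P_i,W_i]P_j,$$
$$Q_E=I+S_EA+S_E^2-\sum_i\lambda_i^2E_i-\Theta_EB-\kappa .$$
Substituting (7) and (8) into (6) gives the exact formula
$$r_j(E)=-R_j-\Sigma_E^{-1}R_j'-\sqrt\varepsilon\sum_i\langle[P_i,W_i]P_j\rangle.\tag{9}$$
The last term has mean square $O(\varepsilon)$ in the norm $|\cdot|$, and $\|\Sigma_E^{-1}\|\le1/c_{\min}$. It remains to bound $R_j$ and $R_j'$.

**Step 3: choice of $\varepsilon$.** Let $\Gamma$ be the Frobenius norm of the posterior covariance matrix of the vector of all entries of $P$.

We use a standard fact about Gaussian channels. If a bounded vector is multiplied by $\sqrt s$ and observed in standard Gaussian noise, its posterior covariance satisfies
$$\frac{d}{ds}\mathbb E\operatorname{tr}\operatorname{Cov}=-\mathbb E\|\operatorname{Cov}\|_F^2$$
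(Payaró and Palomar, 2009).

Apply this conditionally on $(A,X)$, in the Euclidean space of symmetric tuples. There $W$ is such an observation with $s=N\varepsilon/2$. Since $\operatorname{tr}\operatorname{Cov}\le\sum_i\|P_i\|_F^2=N$, we get $\int_0^\infty\mathbb E\Gamma^2\,d\varepsilon\le2$. We can therefore choose $\varepsilon\in(0,N^{-2/7}]$ with
$$\mathbb E\Gamma^2\le2N^{2/7}.\tag{10}$$

**Step 4: Gaussian integration by parts.** Both $R_j$ and $R_j'$ have the form $R=\langle\bar YU\bar P_j\rangle$.

- For $R_j$, take $Y=S$ and $U=A-S$. Let $\partial_{ab}$ differentiate in $A$ along $e_ae_b^T+e_be_a^T$.
- For $R_j'$, take $Y=\Sigma$ and $U=\Theta B-\kappa$. Let $\partial_{ab}=\sum_\alpha X_{b\alpha}\,\partial/\partial X_{a\alpha}$.

In both cases, integration by parts conditional on the true $P$ gives
$$\mathbb E[U_{ab}\,g]=N^{-1}\mathbb E[\partial_{ab}\,g]$$
for smooth $g$ of polynomial growth together with its derivatives. In both cases, $\partial_{ab}$ of the log posterior weight equals $-NU_{ab}$ plus a term independent of $P$.

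Since $R$ is a function of the data,
$$\mathbb E\|R\|_F^2=\mathbb E\sum_{a,b}U_{ab}(\bar YR\bar P_j)_{ab}=\frac1N\,\mathbb E\sum_{a,b}\partial_{ab}(\bar YR\bar P_j)_{ab}.$$
The derivative of $\bar Y$ is $-\partial_{ab}\langle Y\rangle$, a function of the data. The corresponding term is linear in $\bar P_j$, so its conditional mean is zero. The term in which $\bar P_j$ is differentiated vanishes for the same reason. By Cauchy–Schwarz,
$$\mathbb E\|R\|_F^2=\frac1N\,\mathbb E\sum_{a,b,c,d}\langle\bar Y_{ac}(\bar P_j)_{db}\rangle\,\partial_{ab}R_{cd}\le\frac CN\,\mathbb E\bigl[\Gamma\,\|\partial R\|_F\bigr],\tag{11}$$
where $\|\partial R\|_F^2=\sum_{a,b,c,d}(\partial_{ab}R_{cd})^2$.

To bound $\partial R$, take three independent posterior samples and write $R=\langle O\rangle$ with
$$O=(Y^{(1)}-Y^{(2)})\,U^{(1)}\,(P_j^{(1)}-P_j^{(3)}).$$
Then
$$\partial_{ab}R=\langle\partial_{ab}O\rangle-N\sum_{l=1}^3\operatorname{Cov}(O,U^{(l)}_{ab}).$$

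The derivative $\partial_{ab}U$ equals $e_ae_b^T+e_be_a^T$ in the first case and $\Theta(e_ae_b^TB+Be_be_a^T)$ in the second. Since $\sum_{a,b}\|M_1e_ae_b^TM_2\|_F^2=\|M_1\|_F^2\|M_2\|_F^2$, the array $\langle\partial_{ab}O\rangle$ has Frobenius norm at most $C\xi N$.

For the covariance term, regard matrices as vectors and use
$$\|\operatorname{Cov}(O,U^{(l)})\|_F^2\le\langle\|O\|_F^2\rangle\,\|\operatorname{Cov}(U)\|.$$
Here $\|O\|_F^2\le C\xi^2N$. Also $\|\operatorname{Cov}(U)\|\le C\xi^2\Gamma$, because $U$ is affine in $P$ with linear part of norm at most $C\xi$. Hence
$$\|\partial R\|_F\le C\xi^2(N+N^{3/2}\Gamma^{1/2}).$$
By (11), Hölder's inequality and (10),
$$\mathbb E|R|^2\le C\,\mathbb E\bigl[\xi^2(N^{-1}\Gamma+N^{-1/2}\Gamma^{3/2})\bigr]\le CN^{-2/7}.$$
Together with (9), this proves the theorem. ∎

### A.2 Proof of Proposition 1

Write $E^+=\mathcal T(E)$ and $J_j=Q-H_j(E)=\rho_j(E_j^+)^{-1}$. Summing $E_j^+J_j=\rho_j$ gives $Q=I+\sum_iE_i^+H_i(E)$. Therefore $\rho_j\preceq J_j\preceq C_L$.

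**First claim.** Put $\Delta=Q-Q_E$. The definition of $r_j$ gives
$$E_j-E_j^+=J_j^{-1}(\Delta E_j+r_j(E)).$$
These differences sum to zero. Pairing the sum with $\Delta$ yields
$$C_L^{-1}|\Delta|^2\le\sum_j\tau(\Delta^TJ_j^{-1}\Delta E_j)\le C|\Delta|\operatorname{Res}(E).$$
So $|\Delta|\le C_L\operatorname{Res}(E)$, and the first claim follows.

**Second claim.** The formula for $Q$ and the Lipschitz continuity of $H_j$ give
$$\operatorname{Res}(E^+)\le C\max_j|H_j(E^+)-H_j(E)|\le C|E^+-E|.$$
Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ is the first sum in (3). The function $\Phi_1$ is convex with gradient $H(E)$. Since $E_j\preceq I$, the function $\Phi_0$ is $\rho_{\min}$-strongly concave. Moreover, $E^+$ maximizes $\Phi_0(E')+\sum_j\tau(H_j(E)E'_j)$ over soft partitions $E'$. Hence, for positive definite $E$,
$$\Phi(E^+)\ge\Phi(E)+\tfrac12\rho_{\min}|E^+-E|^2 .$$
From the first iterate on we have $|\Phi|\le C_L$. Some later step therefore has $|E^+-E|^2\le C_L/K$. ∎

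### A.3 Proof of Theorem 2

Put $J_j=\rho_j\hat E_j^{-1}$ and $\delta_j=E_j-\hat E_j$. Write $S_\delta=\sum_j\lambda_j\delta_j$ and $\Sigma_\delta=\sum_jc_j\delta_j$, and set
$$\Delta_j=Q_{\hat E}-Q_E+H_j(E)-H_j(\hat E),\qquad x_j=J_j^{-1}\Delta_j .$$
All these matrices have norm at most $C_L$, and $\operatorname{Res}=\operatorname{Res}(E)\le C_L$. The definition of the residual gives
$$\delta_j=x_jE_j+J_j^{-1}r_j(E).\tag{12}$$

We compute $\sum_j\tau(\Delta_j^T\delta_j)$ in two ways, first by (12) and then using $\sum_j\delta_j=0$. This gives
$$\sum_j\tau(x_j^TJ_jx_jE_j)=|S_\delta|^2+\kappa\bigl|\Sigma_{\hat E}^{-1/2}\Sigma_\delta\Sigma_E^{-1/2}\bigr|^2+O(\operatorname{Res}).\tag{13}$$

Whenever $\sum_jT_j^TT_j=I$, we have $\sum_j|y_j|^2\ge|\sum_jy_jT_j|^2$. Apply this with $T_j=E_j^{1/2}$, and use (12) and $\sum_j\delta_j=0$:
$$\sum_j\bigl|(\lambda_j-\Omega)x_jE_j^{1/2}\bigr|^2\ge|S_\delta|^2-O(\operatorname{Res}).$$
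Apply it again with $T_j=c_j^{1/2}E_j^{1/2}\Sigma_E^{-1/2}$:
$$\sum_j\frac1{c_j}\bigl|\Sigma_{\hat E}^{-1/2}(c_j-\Omega')x_jE_j^{1/2}\bigr|^2\ge\bigl|\Sigma_{\hat E}^{-1/2}\Sigma_\delta\Sigma_E^{-1/2}\bigr|^2-O(\operatorname{Res}).$$

Now insert (4) into the left side of (13). The last two bounds cancel the main terms on the right, leaving
$$\sum_j\tau(x_j^TVx_jE_j)\le C_L\operatorname{Res}.$$
Using $E_j^2\preceq E_j$ and (12), we deduce
$$\sum_j|V_+^{1/2}\delta_j|^2\le C_L\bigl(\operatorname{Res}+\tau(V_-)\bigr).$$
Finally, $I\preceq\mathbf 1\{V<v\}+V_+/v$ and $\|\delta_j\|\le1$. This gives the stated inequality.

If $V\succeq v$, uniqueness follows by taking $E$ to be another solution. The bound on $|\hat E-E^{\rm B}|$ follows by taking $E=E^\sharp$ and applying Jensen's inequality conditionally on $(A,X)$. ∎

### A.4 Proof of Theorem 3: reduction and regime (W)

Jensen's inequality gives $\mathbb E|E^{\rm out}-E^{\rm B}|^2\le\mathbb E|E^{\rm out}-E^\sharp|^2$. Soft partitions are bounded, so it suffices to prove that $|E^{\rm out}-E^\sharp|\to0$ in probability. Both residuals tend to zero in probability, by Proposition 1 and Theorem 1. In regimes (W) and (A) we prove a stronger statement.

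> **(U)** If $E$ is a random soft partition with $\operatorname{Res}(E)\to0$ in probability, then $|E-E^\sharp|\to0$ in probability.

Assume (W). Let $\hat E$ be any solution, and put $J_j=\rho_j\hat E_j^{-1}\succeq\rho_j$. Then
$$J_j-J_i=(\lambda_i-\lambda_j)(A+S_{\hat E}-\lambda_i-\lambda_j)-(\theta_i-\theta_j)\bigl(B-\kappa c_ic_j\Sigma_{\hat E}^{-1}\bigr).$$
The first term has norm at most $\ell(\|Z\|+2\ell)$. The second is a difference of two semidefinite matrices of the same sign. Its norm is thus at most $(c_{\max}/c_{\min}-1)\max\{\|Z'\|^2/N,\kappa\}$. Hence $\|J_j-J_i\|\le\Lambda+o(1)$ in probability.

Operator convexity of inversion gives $\sum_i\rho_iJ_i\succeq(\sum_i\rho_iJ_i^{-1})^{-1}=I$. It follows that
$$J_j\succeq\max\{\rho_j,1-\Lambda\}-o(1).$$
By (5), the choice $\Omega=\lambda_0$, $\Omega'=c_0$, $V=v$ is a certificate with probability tending to one, for some fixed $v>0$. Applying Theorem 2 to $E$ and to $E^\sharp$ proves (U). ∎

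### A.5 Proof of Theorem 3: regime (A)

Changing the signs of $A$ and $\lambda$ if needed, assume $b>0$. Put $p=a/b$, which exceeds every $\lambda_j$, and define
$$M=A+bB,\qquad c(x)=\frac1{b(p-x)},\qquad\psi(x)=x+\sum_j\frac{\rho_j}{x-\lambda_j}+\frac\kappa{p-x}.$$
Then $c_j=c(\lambda_j)$ and
$$H_j(E)=\lambda_j(M+S_E)-\lambda_j^2-\kappa c_j\Sigma_E^{-1}-aB .$$
The term $aB$ can be absorbed in $Q$. We can therefore solve (2) separately at each eigenvalue $y$ of $M$.

Clearing denominators turns $\psi(x)=y$ into a monic equation of degree $k+2$. For real $y$, it has a root between any two consecutive $\lambda_j$, and a root $x_*>p$. Let $\mathcal B\subset\mathbb R$ be the open set of $y$ for which the two remaining roots $\zeta,\bar\zeta$ are not real.

**Step 1: an explicit solution for $y\in\mathcal B$.** Define
$$J(x)=\frac{(x-\zeta)(x-\bar\zeta)(x_*-x)}{p-x}=x^2-wx+q+\frac\beta{p-x},\qquad e_j=\frac{\rho_j}{J(\lambda_j)} .$$
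Here $\beta>0$, and $J>0$ on $(-\infty,p)$. The rational function $(\psi-y)/J$ vanishes at infinity, and its only poles are the $\lambda_j$. Hence
$$\frac{\psi(x)-y}{J(x)}=\sum_j\frac{e_j}{x-\lambda_j}.$$
Put $s=\sum_j\lambda_je_j$ and $\sigma=\sum_jc_je_j$. Expansion at infinity gives $\sum_je_j=1$ and $s=w-y$. Evaluation at $p$ gives $\kappa/\beta=b\sigma$. Therefore
$$J(x)=q-x(y+s)+x^2+\kappa c(x)/\sigma ,$$
which says that $e$ solves the scalar resonance equations.

**Step 2: a certificate for $y\in\mathcal B$.** On $(-\infty,p)$, the function $J$ is strictly convex and diverges at both ends. Let $\omega$ be its minimizer, and put $\omega'=c(\omega)$ and $v(y)=J(\omega)>0$. Since $1/c(x)$ is affine, so is
$$J(x)-(x-\omega)^2-\frac{\kappa(c(x)-\omega')^2}{\sigma c(x)}.$$
Its derivative vanishes at $\omega$, so it is the constant $v(y)$. Taking $x=\lambda_j$ gives the scalar form of (4), with equality. The function $v$ is continuous on $\mathcal B$, because the roots are.

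For bounded $y$, the values $J(\lambda_j)$ are bounded, as in Appendix A.2. The equality just proved then bounds $\omega$, $\omega'$ and $v(y)$.

For $y\notin\mathcal B$, take any scalar solution, for instance a maximizer of the scalar version of (3). Set $\omega=\omega'=0$, and let $v(y)$ be a sufficiently negative constant.

Functional calculus in $M$ now gives a solution $\hat E$ and a certificate with margin $V=v(M)$. Their norms are bounded in terms of $\|A\|$ and $\|B\|$.

**Step 3: almost all eigenvalues lie in $\mathcal B$.** By equivariance we may fix $P$ in this step. For $\operatorname{Im}z>0$, let $G=(z-M)^{-1}$ and
$$g_j=\mathbb E\tau(P_jG),\qquad g=\sum_jg_j,\qquad h=\sum_jc_jg_j,\qquad m_j=\mathbb E\tau(P_jBG).$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\tau(P_jG)=O(N^{-2})$. Integration by parts in $Z$ and in $X$ then gives
$$\mathbb E\tau(P_jZG)=g\,g_j+o(1),\qquad m_j=\kappa c_jg_j+bh\,m_j+o(1).$$

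Each $g_j$ is the Stieltjes transform of a positive measure of mass $\rho_j$, and these measures are tight. Pass to a subsequence along which they converge, and keep the same symbols for the limits. Then $g$ is the transform of the limit $\nu$ of the expected spectral law of $M$.

Since $\operatorname{Im}h<0$, the number $u=\kappa/(1-bh)$ is finite and nonzero. The identity $\tau(P_j(z-M)G)=\rho_j$ becomes
$$\rho_j=g_j\Bigl(z-g-\lambda_j-\frac u{p-\lambda_j}\Bigr)=g_j\,\frac{(x_1-\lambda_j)(x_2-\lambda_j)}{p-\lambda_j}.$$
Here $x_1,x_2$ are the roots of $(z-g-x)(p-x)=u$. They satisfy
$$x_1+x_2=z-g+p,\qquad(p-x_1)(x_2-p)=u.$$
Dividing by $x_1-\lambda_j$ and summing over $j$ gives
$$\sum_j\frac{\rho_j}{x_1-\lambda_j}=g+(x_2-p)\,bh=z-x_1-\frac\kappa{p-x_1}.$$
So $\psi(x_1)=z$, and likewise $\psi(x_2)=z$.

Roots of a monic polynomial depend continuously on its coefficients. Thus $g=z+p-x_1-x_2$ is locally bounded up to the real axis, and $\nu$ is absolutely continuous. If $y\notin\mathcal B$, all roots at $y$ are real, so $\operatorname{Im}g(y+i\eta)\to0$ as $\eta\downarrow0$. Hence $\nu(\mathcal B)=1$.

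**Step 4: conclusion.** The sets $\{y\in\mathcal B:v(y)>v_0\}$ are open and increase to $\mathcal B$ as $v_0\downarrow0$. Along the subsequence, the portmanteau theorem gives
$$\mathbb E\tau(V_-)\to0,\qquad\lim_{v_0\downarrow0}\limsup_N\mathbb E\tau(\mathbf 1\{V<v_0\})=0 .$$
Apply Theorem 2 to $E$ and to $E^\sharp$. Let $N\to\infty$ and then $v_0\downarrow0$. This proves (U) along the subsequence. Every subsequence contains one of this kind, so (U) holds. ∎

### A.6 Proof of Theorem 3: regime (S)

Here $O(\cdot)$ refers to the operator norm, with constants independent of $t$ and $N$, and $o(1)$ refers to $t\to\infty$. We work on the event
$$\langle\|A-S\|^2\rangle\le9,\qquad\|B\|\le c_{\max}(2+\sqrt\kappa)^2,\qquad\max_i\|W_i\|\le4 .$$
Its probability tends to one. For the first condition, use $\mathbb E\langle(\|A-S\|^2-8)_+\rangle=\mathbb E(\|Z\|^2-8)_+\to0$.

On this event every eigenvalue of $A$ is within $3$ of some $\lambda_j$. Let $\Pi_1,\dots,\Pi_k$ be the initial projectors, and write $M^{ab}=\Pi_aM\Pi_b$. Put $S_0=\sum_a\lambda_a\Pi_a$. Then $Z_0=A-S_0$ is block diagonal, and $\|Z_0\|\le3$.

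Let $\mathcal U$ be the set of soft partitions $E$ for which every block of $Y=S_E-S_0$ has norm at most $t^{-1/2}$. It contains the initialization. For large $t$, we show that $\mathcal T$ is a contraction of $\mathcal U$ and that $E^\sharp\in\mathcal U$.

**Step 1: the shape of an update.** Let $E\in\mathcal U$ and $E^+=\mathcal T(E)$. Put $M=(A+S_E)/2$ and $V=Q-M^2$. Then
$$J_j:=\rho_j(E^+_j)^{-1}=(M-\lambda_j)^2+V+O(1).$$
Summing $J_jE_j^+=\rho_j$ gives $V=-\sum_j(M-\lambda_j)^2E_j^++O(1)$. The symmetric part of this sum equals $\sum_j(M-\lambda_j)E_j^+(M-\lambda_j)\succeq0$, because the two differ by $\frac12[M,[M,\sum_jE_j^+]]=0$. Hence $V\preceq C$.

On the other hand, $J_j\succ0$ and $(M-\lambda_j)\Pi_j=O(1)$ give $V^{jj}\succeq-C$. The positive semidefinite matrix $C-V$ thus has bounded diagonal blocks, so $V=O(1)$. Consequently
$$J_j^{ab}=\delta_{ab}(\lambda_a-\lambda_j)^2\Pi_a+\tfrac12(\lambda_a+\lambda_b-2\lambda_j)(Z_0+Y)^{ab}+O(1).\tag{14}$$

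Put $d_j(a)=(\lambda_a-\lambda_j)^2$ for $a\ne j$, and $d_j(j)=\rho_j$. Let $D_j=\sum_ad_j(a)\Pi_a$. By (14) and $J_j\succeq\rho_j$, the diagonal blocks of $D_j^{-1/2}J_jD_j^{-1/2}$ are at least $1-o(1)$, and its other blocks are $O(t^{-1/2})$. Therefore
$$J_j\succeq(1-o(1))D_j,\qquad\|(E_j^+)^{ab}\|\le C\bigl(d_j(a)d_j(b)\bigr)^{-1/2}.\tag{15}$$

**Step 2: invariance.** Let $Y^+=S_{E^+}-S_0$. By (15),
$$(Y^+)^{aa}=\sum_j(\lambda_j-\lambda_a)(E_j^+)^{aa}=O(1/t).$$
For $a\ne b$, the same expansion gives
$$(Y^+)^{ab}=(\lambda_b-\lambda_a)(E_b^+)^{ab}+O(1/t).$$
Now take the $(a,b)$ block of $J_bE_b^+=\rho_b$. Using (14), (15) and $(E_b^+)^{bb}=\Pi_b+O(t^{-2})$, we get
$$(\lambda_a-\lambda_b)^2(E_b^+)^{ab}+\tfrac12(\lambda_a-\lambda_b)Y^{ab}=O(1).$$
So $(Y^+)^{ab}=\frac12Y^{ab}+O(1/t)$, and $E^+\in\mathcal U$.

**Step 3: contraction.** Take $E,E'\in\mathcal U$ and put $\delta=\mathcal T(E)-\mathcal T(E')$. The resolvent identity and $\sum_j\delta_j=0$ give
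$$\mathcal Q:=\sum_j\rho_j^{-1}\tau(\delta_jJ_j\delta_jJ_j')=\sum_j\tau\bigl(\delta_j(H_j(E)-H_j(E'))\bigr)\le|S_\delta|\,|S_E-S_{E'}|+C|\delta|\,|E-E'|.\tag{16}$$
By (15),
$$\mathcal Q\ge(1-o(1))\sum_{j,a,b}\frac{d_j(a)d_j(b)}{\rho_j}\,|\delta_j^{ab}|^2 .$$
The weight in this sum equals $(\lambda_a-\lambda_b)^2$ if $a\ne b$ and $j\in\{a,b\}$. It has order $t^4$ if $j\notin\{a,b\}$. We also have
$$S_\delta^{ab}=\sum_j\Bigl(\lambda_j-\frac{\lambda_a+\lambda_b}2\Bigr)\delta_j^{ab},\qquad\delta_a^{aa}=-\sum_{j\ne a}\delta_j^{aa}.$$
Weighted Cauchy–Schwarz therefore gives
$$|S_\delta|^2\le\bigl(\tfrac12+o(1)\bigr)\mathcal Q,\qquad|\delta|^2\le C\mathcal Q/t^2 .$$
Together with (16), these bounds show that $\mathcal T$ contracts the norm $|S_\delta|+|\delta|$ by a factor $\frac12+o(1)$. For fixed large $t$, Proposition 1 then gives
$$|E-E'|\le C_t\bigl(\operatorname{Res}(E)+\operatorname{Res}(E')\bigr)\qquad\text{for all }E,E'\in\mathcal U.\tag{17}$$

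**Step 4: the posterior mean lies in $\mathcal U$.** Now let $Y=S_{E^\sharp}-S_0=\langle S-A\rangle+Z_0$, which is $O(1)$.

Every posterior sample satisfies $(A-\lambda_j)P_j=(A-S)P_j$. Hence $\|\Pi_aP_j\|\le C\|A-S\|/t$ for $a\neq j$. This gives $(E_j^\sharp)^{aa}=O(t^{-2})$ for $a\ne j$, and so $Y^{aa}=O(1/t)$.

The first identity in (6) gives $[S_{E^\sharp},A]=O(1)$. Therefore
$$[Y,S_0]=[S_{E^\sharp},A]-[Y,Z_0]=O(1),$$
so $Y^{ab}=O(1/t)$ for $a\ne b$. Thus $E^\sharp\in\mathcal U$. Applying (17) to $E^{\rm out}$ and $E^\sharp$ completes the proof. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** The orthogonal group acts transitively on the possible $P$ and preserves the noise laws and the loss. An equivariant estimator therefore has constant risk, equal to its Haar-averaged risk. That risk and the minimax risk are both at least the Bayes risk.

Our algorithm is equivariant. Its excess Bayes risk is $\mathbb E|S_{E^{\rm out}}-S_{E^{\rm B}}|^2$, which tends to zero by Theorem 3. The argument for $\Sigma$ is the same. For the features, use $\mathbb E[X_0\mid P,A,X]=(I-\Theta)X$ and the bounded moments of $\|B\|$. ∎

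**Corollary 2.** We interpolate along $r\in[0,1]$ with $\lambda_j(r)=r\lambda_j$.

- Under (W), set $c_j(r)=(1-r)c_0+rc_j$. With $\lambda_0$ replaced by $r\lambda_0$, neither $\Lambda$ nor the left side of (5) exceeds its value at $r=1$.
- Under (A), set $\theta_j(r)=1-r+r\theta_j$. The precision stays affine with the same $b$.

In both cases (U) holds for every $r>0$. We couple the models through the same $P,Z,Z'$. Dots denote derivatives in $r$, and $\Delta=\dot\Sigma\Theta$. Then $\dot A=\dot S$ and $\dot B=\frac12(\Delta B+B\Delta)$.

The normalized mutual information is
$$\mathcal I=\tfrac12\tau(S^2)-\tfrac\kappa2-N^{-2}\,\mathbb E\log\int\exp\Bigl(\tfrac N2\operatorname{tr}(S'A-\Theta'B)\Bigr)dP',$$
where $S'$ and $\Theta'$ are built from the Haar variable $P'$. Put $u=\mathbb E\tau(S_{E^{\rm B}}\dot S)$ and $w=\mathbb E\tau(\Theta_{E^{\rm B}}B\Delta)$. Differentiating and using the tower property gives
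$$\dot{\mathcal I}=\tfrac12\bigl[\tau(S\dot S)-u-\kappa\tau(\Delta)+w\bigr].\tag{18}$$

The function $\max\Phi$ is Lipschitz in $r$, with a constant whose moments are bounded. At almost every $r$, its derivative is the partial derivative of $\Phi$ at a maximizer $E$, namely
$$\tau\Bigl(\dot S_EA+S_E\dot S+S_E\dot S_E-2\sum_j\lambda_j\dot\lambda_jE_j-\dot\Theta_EB-\Theta_EB\Delta-\kappa\Sigma_E^{-1}\dot\Sigma_E\Bigr).$$
Here $E$ is held fixed in $\dot S_E$, $\dot\Theta_E$ and $\dot\Sigma_E$. By (U) and Jensen's inequality, replacing the maximizer by $E^\sharp$ or by $E^{\rm B}$ changes the expectation by $o(1)$.

Taking $\mathbb E\tau$ in (8) gives, for $E=E^\sharp$,
$$\mathbb E\tau(\Theta_EBE_j)=\kappa c_j\,\mathbb E\tau(\Sigma_E^{-1}E_j)+o(1).$$
Multiplying by $\dot c_j/c_j$ and summing shows that $\kappa\,\mathbb E\tau(\Sigma_E^{-1}\dot\Sigma_E)=w+o(1)$. The tower property evaluates the other terms, and we obtain
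$$\frac d{dr}\mathbb E\max\Phi=-\tau(S\dot S)+2u+\kappa\tau(\Delta)-2w+o(1).$$
Adding a quarter of this to (18) cancels $u$ and $w$:
$$\frac d{dr}\Bigl(\mathcal I+\tfrac14\mathbb E\max\Phi\Bigr)=\frac d{dr}\Bigl(\tfrac18\tau(S^2)-\tfrac\kappa4\tau\log\Sigma\Bigr)+o(1).$$
The error is uniformly bounded, so its integral tends to zero.

At $r=0$ all bands have the same parameters. There $\mathcal I=0$, the maximizer is $E_j=\rho_jI$, and $\mathbb E\max\Phi=-\kappa-\kappa\tau\log\Sigma$. Integrating from $0$ to $1$ gives the formula. ∎
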